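# Shared Mean-Field Sampling for Cooperative Multi-Agent Reinforcement Learning: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Karmarkar and Qu state that their algorithm `SUBSAMPLE-MFQ`, trained on $k$ of $n$ agents, has optimality gap $\tilde O(1/\sqrt k)$. We show that this theorem is false as stated. Agents that sample independently can disagree on a plan, and in a deterministic example the gap is at least $1/4$ for arbitrarily large $k$. We then give a short proof of a corrected theorem. The learning stage is unchanged, but at each step of execution all agents use the same sample. The gap is $O(1/\sqrt k)$, uniformly in $n$, with the original sample size, iteration count and success probability. For each fixed model and all large $k$, the corrected policy satisfies the original inequality exactly. A second example shows that no rule based on uniform samples of size $k$ can satisfy that inequality for all models and all $k$.

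## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a $Q$-table for $n$ agents has size exponential in $n$. Symmetry reduces this to a polynomial, but one of high degree. Anand, Karmarkar and Qu [1], henceforth AKQ, propose to learn a table for only $k$ agents. During execution, each agent consults that table on its own random sample of the population. Their main result, Theorem 4.4 of [1], bounds the resulting loss by $\tilde O(1/\sqrt k)$.

Their argument occupies three appendices. It uses nested inductions to compare systems of different sizes, a concentration inequality for sampling without replacement, union bounds over joint actions, and an imported $Q$-learning theorem. This raises a question: *is there a short reason why a table learned on $k$ agents should control $n$ agents?*

**Contributions.** There is, once the statement is corrected.

**A counterexample.** The theorem cannot be proved as printed, because it is false (Proposition 4.1). The obstruction lies in the execution rule, and no choice of learned table removes it.

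**A corrected theorem with a short proof.** We prove the rate $O(1/\sqrt k)$ when the sample is shared (Theorem 4.4). The proof evaluates a single $k$-agent $Q$-function on two samples, one that chose the action and one drawn independently. Its probabilistic inputs are the hypergeometric variance and Hoeffding's lemma.

**The exact relation to the original claim.** Our statement differs from AKQ's in two ways: the sample is shared, and a logarithm in the bound becomes $18|\mathcal S_l||\mathcal A_l|$. The second change is an improvement for large $k$ and a loss for small $k$. Some loss is unavoidable (Proposition 4.6), and enlarging the sample recovers the original inequality (Corollary 4.5).

**Related work.** The comparison across population sizes in [1] comes from Anand and Qu [2], where only the global agent acts. Anand and Karmarkar [3] reuse it for Nash equilibria, and Anand et al. [4] develop subsampling for graphon models. Our counterexamples concern [1] only. We know of no earlier correction or simplification of its theorem.

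*Mean-field control.* The closest precedent for our execution rule is Bayraktar, Bäuerle and Kara [5, §5.2.1]. Their agents draw actions from a kernel that depends on their own state and on a sampled empirical distribution. Their analysis goes through an infinite-population model, with Lipschitz estimates that restrict the discount factor. Motte and Pham [6] also compare finite and limiting Bellman operators. These papers allow more general interaction among local agents. In AKQ's model we need no limiting problem and no restriction on the discount factor. Bayraktar and Kara [7] note that agents can lose optimality by choosing different optimal policies. In our first example, sampling causes such disagreement even though every greedy action is unique.

*Other related works.* The fact that a subsampled optimum is optimistic on average is classical in stochastic programming [8]. Our telescoping step is the one behind the performance difference lemma [9], and the noise estimate is the standard analysis of sampled value iteration [10]. The second counterexample adapts the row-fingerprinting protocol for INDEX from annotated data streams [11].

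## 2 Preliminaries

**Notation.** For $\Delta\subseteq[n]$, the tuple $y_\Delta$ lists $(y_i)_{i\in\Delta}$ in increasing order of index. The empirical distribution of a tuple $y$ is $F_y$. A *uniform $k$-set* is a uniformly random $k$-element subset of $[n]$. Logarithms are natural.

### 2.1 Problem formulation

We use the model of [1]. A global agent has state $s_g\in\mathcal S_g$ and action $a_g\in\mathcal A_g$. Each local agent $i\in[n]$ has state $s_i\in\mathcal S_l$ and action $a_i\in\mathcal A_l$. Given $(s,a)$, the next states are independent, with
$$s_g'\sim P_g(\cdot\mid s_g,a_g),\qquad s_i'\sim P_l(\cdot\mid s_i,s_g,a_i).$$
The reward is
$$r(s,a)=r_g(s_g,a_g)+\frac1n\sum_{i=1}^n r_l(s_i,s_g,a_i).$$

**Assumption 2.1.** All state and action spaces are finite, and $\|r_g\|_\infty+\|r_l\|_\infty\le\tilde r$ for some $\tilde r>0$.

A policy $\pi$ maps joint states to distributions over joint actions. Its value $V^\pi$ is the expected total reward, discounted by $\gamma\in(0,1)$, and $\pi^*$ denotes an optimal policy. Write $z_g=(s_g,a_g)$, $z_i=(s_i,a_i)$, and
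$$H=\frac1{1-\gamma},\qquad d=|\mathcal S_l||\mathcal A_l|,\qquad M=|\mathcal S_g||\mathcal A_g|\,d,$$
$$\theta_k^2=\frac{n-k}{k(n-1)},\qquad \lambda_k^2=\frac{n-k+1}{nk},$$
with $\theta_n=0$. For $1\le k\le n$ we have $\theta_k\le\lambda_k$ and $1/k\le\lambda_k$.

**Example 2.2 (Matching).** Let $\mathcal S_g=\mathcal A_g=\mathcal A_l=\{\pm1\}$. A local state $s_i=(\tau_i,c_i)\in\{\pm1\}^2$ records a fixed type and the last action. The transitions are $s_g'=a_g$ and $s_i'=(\tau_i,a_i)$. Take $\gamma=1/2$, $\tilde r=1$, $r_g=0$ and
$$r_l=\tfrac12\mathbf 1\{\tau_i=s_g\}+\tfrac12\mathbf 1\{c_i=s_g\}.$$
The global agent should follow the majority type, and every local agent should match the global agent.

## 3 Algorithmic Approach: Value Iteration with a Shared Sample

### 3.1 Overview of approach

The learned table recommends a joint action for the global agent and $k$ local agents. Recommendations from different samples need not fit together. We therefore obtain one recommendation per step and extend it to the population by imitation.

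### 3.2 Algorithm description

**Offline learning (AKQ's Algorithm 1, unchanged).** Consider the same model with $k$ local agents. Its Bellman operator is
$$(\mathcal T_kQ)(z_g,z_1,\dots,z_k)=r_g(s_g,a_g)+\frac1k\sum_{i=1}^k r_l(s_i,s_g,a_i)+\gamma\,\mathbb E\max_{a'}Q(s',a').$$
Starting from $\hat Q^0=0$, compute $\hat Q^{t+1}=\hat{\mathcal T}_t\hat Q^t$ for $T\ge1$ rounds. At each table entry, $\hat{\mathcal T}_t$ replaces the expectation by an average over $m$ independent simulated transitions.

If $d^k\le dk^d$, the table is indexed by tuples. Otherwise it is indexed by $z_g$, $z_1$ and the histogram of $z_2,\dots,z_k$. Either way it has at most $N=Mk^d$ entries, and we regard it as a function of tuples. Let $\hat\pi$ be greedy for $\hat Q^T$, with a fixed rule for ties.

The simulated transitions may be reused or redrawn between rounds. When they are reused we also allow $T=\infty$, meaning the fixed point.

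**Independent execution $\pi^{\rm ind}$ (AKQ's Algorithm 2).** At each step the global agent samples $k$ local agents and plays the global coordinate of $\hat\pi$ on that sample. Each local agent samples $k-1$ others, adds itself, and plays its own coordinate of $\hat\pi$. All these samples are uniform and independent.

**Shared execution $\pi^{\rm sh}$.** At each step:

1. Draw one uniform $k$-set $\Delta$.
2. The global agent and the members of $\Delta$ play $(a_g,a_\Delta)=\hat\pi(s_g,s_\Delta)$.
3. Each $i\notin\Delta$ independently chooses a uniform member of $\{j\in\Delta:s_j=s_i\}$ and copies its action. If this set is empty, agent $i$ plays a fixed default action.

This is a stationary policy. Given a common random seed, each agent can compute its action from $s_g$, its own state and the $k$ sampled states.

## 4 Theoretical Guarantees and Analysis Approach

AKQ prescribe parameters satisfying
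$$m\ge 2Mk^{3.5+d}H^5\ln M\,\ln(H^2),\qquad T\ge 2H\ln(\tilde rH\sqrt k).\tag{1}$$
Their Theorem 4.4 asserts that, for $\pi=\pi^{\rm ind}$ and each initial state $s_0$, with probability at least $1-1/(100e^k)$,
$$V^{\pi^*}(s_0)-V^{\pi}(s_0)\le \tilde rH^2\sqrt{\frac{n-k+1}{2nk}\,L}+\frac4{\sqrt k},\tag{2}$$
where $L=\ln\big(40\,\tilde rH^2d\,|\mathcal A_g|\,k^{|\mathcal A_l|+1/2}\big)$.

**Proposition 4.1 (Independent execution fails).** *In Example 2.2, let $n$ be even, let $k<n$ be odd, and give half of the agents each type. For all $m\ge1$ and $T\ge2$, with probability one,*
$$V^{\pi^*}(s_0)-V^{\pi^{\rm ind}}(s_0)\ge\tfrac14 .$$
*The right side of (2) tends to zero as $k\to\infty$, and is below $1/5$ at $k=10001$.*

The proof is in Appendix D. We now turn to shared execution.

**Bellman noise.** Let $Q^t=\mathcal T_k^{\,t}0$ be the exact iterates, with limit $Q^\infty$, and put $\epsilon=\|\hat Q^T-Q^T\|_\infty$.

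**Theorem 4.2.** *For every outcome of learning and every $s_0$,*
$$V^{\pi^*}(s_0)-V^{\pi^{\rm sh}}(s_0)\le \tilde rH^2\theta_k\sqrt{3d}+2H\epsilon+2\tilde rH\gamma^T .$$

**Lemma 4.3 (Size of the Bellman noise).** *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\epsilon\le\gamma\tilde rH^2\sqrt{2\ln(2N/\delta)/m}.$$

Substituting (1) gives the main result.

**Theorem 4.4.** *Let $1\le k\le n$ and assume (1). With probability at least $1-1/(100e^k)$, simultaneously for all $s_0$,*
$$V^{\pi^*}(s_0)-V^{\pi^{\rm sh}}(s_0)\le\frac{\tilde r}{(1-\gamma)^2}\sqrt{\frac{n-k+1}{2nk}\cdot18|\mathcal S_l||\mathcal A_l|}+\frac2{\sqrt k}.$$

Appendices A–C contain the full proof. The idea is to average the $k$-agent value function over all $k$-sets. Up to truncation error, this average bounds the $n$-agent optimum from above. The shared policy falls only slightly short of it at each step, because the sample that chose the action has nearly the same state-action histogram as an independent sample.

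**Corollary 4.5 (Recovering the original inequality).** *Suppose $L>0$. Run learning and shared execution with*
$$K=\min\big\{n,\ \max\{k,\lceil18dk/L\rceil\}\big\}$$
*in place of $k$, including in (1). Then (2), with its original $k$, holds with probability at least $1-1/(100e^k)$. In particular $K=k$ whenever $L\ge18d$, which holds for each fixed model and all large $k$.*

If $\tilde r\ge1$, then $L\ge|\mathcal A_l|\ln k$. In that case $K=k$ once $\ln k\ge18|\mathcal S_l|$, and $K=O(|\mathcal S_l|k)$ for all $k\ge2$. The enlargement cannot always be omitted.

**Proposition 4.6 (The logarithm cannot be kept in general).** *There is a sequence of models with $\gamma=1/2$, $\tilde r=1$ and $k=n/2$ along which the right side of (2) tends to zero and the following holds. Let $\omega$ be a random seed whose law does not depend on the initial state. Suppose each local agent's first action is a function of $(\omega,s_g,s_i,s_{D_i})$, where $D_i=D_i(\omega)$ satisfies $\Pr[j\in D_i]\le k/n$ for all $j\ne i$. Then the expected optimality gap is at least $1/32$ at some initial state.*

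The seed may include all training data, so this covers both execution rules. Gaps are uniformly bounded in these models, so the proposition also rules out (2) holding with the stated probability.

**Remark 4.7.** When $|\mathcal A_l|=1$, as in [2], the two execution rules coincide. Theorem 4.4 then applies to AKQ's algorithm without modification.

## 5 Conclusion and Future Works

The table learned by `SUBSAMPLE-MFQ` supports an $O(1/\sqrt k)$-optimal policy for every population size, provided the agents consult it on a common sample. With independent samples, the loss can remain constant.

**Limitations and future work.** Shared execution requires common randomness. The proof also uses the fact that no local agent affects another agent's transition. Proposition 4.6 excludes the dependence on model size claimed in (2), but we have not shown that the factor $\sqrt{|\mathcal S_l||\mathcal A_l|}$ is optimal.

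---

**Outline of the appendices.** Appendices A and B each prove one lemma. Appendix C deduces the positive results, and Appendix D proves the two counterexamples.

Throughout, $Q=Q^T$ and $\rho=\tilde r\gamma^T$. Each $Q^t$ is symmetric in the local agents. Since $\mathcal T_k$ is a $\gamma$-contraction in the sup norm and $\|Q^1\|_\infty\le\tilde r$,
$$\|Q^t\|_\infty\le\tilde rH,\qquad\|\mathcal T_kQ-Q\|_\infty\le\rho.\tag{3}$$

## A Lipschitz Continuity at a Fixed Population Size

**Lemma A.1.** *For every $z_g$ and all $y,y'\in(\mathcal S_l\times\mathcal A_l)^k$,*
$$|Q(z_g,y)-Q(z_g,y')|\le\tilde rH\,\|F_y-F_{y'}\|_1.$$

*Proof.* Delete agent $j$'s term from the $k$-agent reward, and call the resulting value iterates $Q^t_{-j}$. Now $z_j$ affects neither the reward nor any other agent's transition. By induction, $Q^t_{-j}$ does not depend on $z_j$. Also
$$\|Q^{t+1}-Q^{t+1}_{-j}\|_\infty\le\tilde r/k+\gamma\|Q^t-Q^t_{-j}\|_\infty,$$
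so $\|Q-Q^T_{-j}\|_\infty\le\tilde rH/k$. Changing one local coordinate therefore changes $Q$ by at most $2\tilde rH/k$. After a suitable permutation, $y$ and $y'$ differ in exactly $\frac k2\|F_y-F_{y'}\|_1$ coordinates. ∎

## B Bounding the Distance Between Two Samples

**Lemma B.1.** *Fix $s$ and $\hat\pi$. Generate $(\Delta,a)$ by one step of $\pi^{\rm sh}$, and let $\Gamma$ be an independent uniform $k$-set. Then*
$$\mathbb E\|F_{z_\Delta}-F_{z_\Gamma}\|_1\le\theta_k\sqrt{3d}.$$

*Proof.* If a symbol has frequency $p$ in a population, its frequency in a uniform $k$-set has mean $p$ and variance $\theta_k^2p(1-p)$. This is the hypergeometric variance. Summing over symbols, every fixed $n$-tuple $y$ satisfies
$$\mathbb E\|F_{y_\Gamma}-F_y\|_2^2\le\theta_k^2.\tag{4}$$

Given $\Delta$, let $\nu(\cdot\mid x)$ be the empirical distribution of the actions of its members in state $x$. If there are none, use the point mass at the default action. Put $G=\mathbb E[F_{z_{[n]}}\mid\Delta]$. The copying rule gives
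$$F_{z_\Delta}(x,b)=F_{s_\Delta}(x)\,\nu(b\mid x),\qquad G(x,b)=F_{s_{[n]}}(x)\,\nu(b\mid x).$$
Decompose
$$F_{z_\Delta}-F_{z_\Gamma}=(F_{z_\Delta}-G)+(G-F_{z_{[n]}})+(F_{z_{[n]}}-F_{z_\Gamma}).$$
The second term has mean zero given $\Delta$, and the third has mean zero given $(\Delta,a)$. The three terms are therefore orthogonal in $L^2$. Each has expected squared Euclidean norm at most $\theta_k^2$:

- For the first, use $\sum_b\nu(b\mid x)^2\le1$ and apply (4) to the states.
- For the second, the $n-k$ copying choices are independent given $\Delta$, which gives the bound $(n-k)/n^2\le\theta_k^2$.
- For the third, apply (4) conditionally on $(\Delta,a)$.

Thus $\mathbb E\|F_{z_\Delta}-F_{z_\Gamma}\|_2^2\le3\theta_k^2$. Cauchy–Schwarz over the $d$ coordinates finishes the proof. ∎

## C Bounding the Performance Difference

*Proof of Theorem 4.2.* Let $W$ be the maximum of $Q$ over the actions of the $k$-agent system. With $\Gamma$ a uniform $k$-set, define on the $n$-agent system
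$$U(s)=\mathbb E_\Gamma W(s_g,s_\Gamma),\qquad B(s,a)=U(s)-r(s,a)-\gamma\,\mathbb E[U(s')\mid s,a].$$
The rewards of the subsystems average to $r(s,a)$, and each subsystem evolves as a $k$-agent system. Hence
$$B(s,a)=U(s)-\mathbb E_\Gamma(\mathcal T_kQ)(z_g,z_\Gamma).\tag{5}$$
By (3), $(\mathcal T_kQ)(z_g,z_\Gamma)\le W(s_g,s_\Gamma)+\rho$. So for every action $a$,
$$B(s,a)\ge-\rho.\tag{6}$$

Now draw $(\Delta,a)$ from $\pi^{\rm sh}$ at $s$. The action $(a_g,a_\Delta)$ maximizes a table within $\epsilon$ of $Q$, so
$$U(s)=\mathbb E\,W(s_g,s_\Delta)\le\mathbb E\,Q(z_g,z_\Delta)+2\epsilon.$$
Insert this in (5), and apply (3), Lemma A.1 and Lemma B.1:
$$\begin{aligned}\mathbb E\,B(s,a)&\le\mathbb E\big[Q(z_g,z_\Delta)-Q(z_g,z_\Gamma)\big]+2\epsilon+\rho\\&\le\tilde rH\theta_k\sqrt{3d}+2\epsilon+\rho.\end{aligned}\tag{7}$$

Since $U$ is bounded, telescoping gives, for any policy $\pi$,
$$U(s_0)-V^\pi(s_0)=\mathbb E^\pi\sum_{t\ge0}\gamma^tB(s(t),a(t)).$$
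For $\pi^*$ this is at least $-H\rho$, by (6). For $\pi^{\rm sh}$ it is at most $H$ times the final bound in (7). Subtracting proves the theorem. ∎

### C.1 The Bellman error and the choice of parameters

*Proof of Lemma 4.3.* Put $\eta_t=\|\hat{\mathcal T}_tQ^t-\mathcal T_kQ^t\|_\infty$. Each $\hat{\mathcal T}_t$ is a $\gamma$-contraction, so
$$\|\hat Q^{t+1}-Q^{t+1}\|_\infty\le\gamma\|\hat Q^t-Q^t\|_\infty+\eta_t.$$
Thus $\epsilon/H$ is at most a convex combination of $\eta_0,\dots,\eta_{T-1}$, with weights proportional to $\gamma^{T-1-t}$. For $T=\infty$, the same inequality at the fixed points gives $\epsilon/H\le\eta_\infty$.

Hoeffding's lemma [12] states that $\mathbb Ee^{u(X-\mathbb EX)}\le e^{u^2c^2/2}$ for all real $u$ whenever $|X|\le c$. Since $Q^t$ is deterministic, each entry of $\hat{\mathcal T}_tQ^t-\mathcal T_kQ^t$ is a centered average of $m$ independent variables bounded by $c=\gamma\tilde rH$. Summing over entries and signs gives
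$$\mathbb Ee^{u\eta_t}\le2Ne^{u^2c^2/(2m)}\qquad(u>0).$$
By convexity, the same bound holds for $\mathbb Ee^{u\epsilon/H}$. No independence between rounds is needed. Markov's inequality with $u=mx/c^2$ gives $\Pr[\epsilon/H\ge x]\le2Ne^{-mx^2/(2c^2)}$. Take $x=c\sqrt{2\ln(2N/\delta)/m}$. ∎

*Proof of Theorem 4.4.* If $M=1$ there is only one policy, so assume $M\ge2$. For $\delta=1/(100e^k)$,
$$\ln(2N/\delta)=\ln(200M)+d\ln k+k\le6kM\ln M.$$
Indeed, this holds at $k=1$, and each increment of $k$ adds at most $M+1$ to the left side. Since $\ln H\ge\gamma$, condition (1) gives $m\ge4\gamma k^3H^5M\ln M$. On the event of Lemma 4.3, therefore,
$$2H\epsilon\le\frac{\tilde rH^2}{k}\sqrt{12\gamma(1-\gamma)^3}\le\frac{9\tilde rH^2}{8k},$$
using $\gamma(1-\gamma)^3\le27/256$. Condition (1) also gives $\gamma^T\le e^{-T/(2H)}\le1/(\tilde rH\sqrt k)$. Theorem 4.2 now yields
$$V^{\pi^*}(s_0)-V^{\pi^{\rm sh}}(s_0)\le\tilde rH^2\Big(\theta_k\sqrt{3d}+\frac9{8k}\Big)+\frac2{\sqrt k}.\tag{8}$$
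The bracket is at most $(\sqrt3+9/8)\lambda_k\sqrt d\le3\lambda_k\sqrt d$, which is the stated bound. ∎

*Proof of Corollary 4.5.* Every gap is at most $2\tilde rH$, so (2) is automatic if $\tilde rH\sqrt k\le2$. Otherwise $L\ge\ln80>4$. Apply (8) with $K$ in place of $k$. Since $K\ge k$, it suffices to bound the bracket by $\lambda_k\sqrt{L/2}$.

If $K<n$, the bracket is at most $3\lambda_K\sqrt d\le3\lambda_k\sqrt{dk/K}\le\lambda_k\sqrt{L/2}$. If $K=n$, it equals $9/(8n)\le9\lambda_k/8\le\lambda_k\sqrt{L/2}$. ∎

## D Counterexamples to the Original Statement

### D.1 Independent samples

*Proof of Proposition 4.1.* The transitions are deterministic, so $\hat Q^T=Q^T$. In the $k$-agent system, an action $a$ determines the next reward,
$$f(a)=\frac1{2k}\sum_{i=1}^k\big(\mathbf 1\{\tau_i=a_g\}+\mathbf 1\{a_i=a_g\}\big).$$
By induction, for $T\ge2$ we have $Q^T(s,a)=\gamma f(a)+C_T(s)$, where $C_T(s)$ is the current reward plus a function of the types. As $k$ is odd, the unique greedy action has everyone play the majority type of the sample.

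In the full population the types are balanced forever. Under $\pi^{\rm ind}$, the global action at each step is therefore a fair sign, independent of each local action. The expected reward at every time $t\ge1$ is $1/2$. The policy in which everyone always plays $+1$ earns $3/4$ at these times. The gap is thus at least $\frac14\sum_{t\ge1}2^{-t}=\frac14$.

The right side of (2) is at most
$$4\sqrt{\frac{\ln(2560\,k^{5/2})}{2k}}+\frac4{\sqrt k}.$$
This tends to zero and is below $0.198$ at $k=10001$. ∎

**Remark D.1 (The failing step).** Lemma G.4 of [1] needs the executed action to score at least as well as the optimal action, on average over the sampled subsystems. That would hold if it were greedy on each of them. But its coordinates come from maximizers on different samples, and together they need not maximize anything. Since the Bellman noise is zero here, the example also refutes Theorem 4.2 of [1].

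**Remark D.2 (Another table does not help).** In Example 2.2, take any $\hat\pi$ and any $n\ge3k$. Flip the initial types one at a time, from all $-1$ to all $+1$. Each flip changes $p=\Pr[a_g(0)=+1]$ by at most $k/n\le1/3$.

If $p\in[1/3,2/3]$ at some stage, then under $\pi^{\rm ind}$ each local agent disagrees with the global agent with probability at least $1/3$. Otherwise $p$ stays on one side of that interval. At one endpoint the global agent then opposes a unanimous population with probability above $2/3$.

In both cases the expected reward at time $1$ is at least $1/6$ below its maximum. The optimal policy attains the maximum at every time $t\ge1$, so the gap is at least $1/12$.

### D.2 Dependence on the size of the model

*Proof of Proposition 4.6.* Let $h$ be even, $\ell=4^h$ and $n=\ell h$. Take
$$\mathcal A_l=\mathbb F_2^h,\qquad\mathcal A_g=\mathbb F_2^\ell,\qquad\mathcal S_l=[\ell]\times[h]\times\mathbb F_2^h.$$
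The dynamics and rewards are as follows.

- The global state starts at $\star$ and moves to a uniform $\xi\in\mathbb F_2^h$. It then moves to the absorbing state $(\xi,y)$, where $y$ is the global action at time $1$.
- A local state $(u,v,b)$ changes only when $s_g=\star$. The local action then overwrites every coordinate of $b$ except $b_v$.
- The local reward is $1$ if $s_g=(\xi,y)$ and $\langle b,\xi\rangle=y_u$. All other rewards are zero.

Index the agents by $[\ell]\times[h]$. For a matrix $X\in\mathbb F_2^{\ell\times h}$, start agent $(u,v)$ in state $(u,v,X_{uv}e_v)$, where $e_v$ is the $v$-th unit vector. With full information, each agent writes its row of $X$ and the global agent plays $y=X\xi$. The optimal value is therefore $\sum_{t\ge2}2^{-t}=1/2$.

Now take $X$ uniform and independent of $\omega$, and split each row of agents into pairs. Consider a pair $i=(u,v)$, $j=(u,w)$. With probability at least $1/2$ we have $j\notin D_i$. On that event, coordinate $w$ of the vector written by $i$ is independent of $X_{uw}$, which is coordinate $w$ of $j$'s vector. So the two vectors differ with probability at least $1/4$.

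Since $\xi$ is independent of both vectors, their inner products with $\xi$ differ with probability at least $1/8$. One of the two agents then earns nothing, whatever $y$ is. Averaged over $X$ and $\omega$, the gap is thus at least $\frac1{16}\cdot\frac12=\frac1{32}$, and some fixed $X$ has expected gap at least this large.

Finally, $L=O(\ell+h2^h)=O(\ell)$ while $k=\ell h/2$. The right side of (2) is therefore $O(h^{-1/2})$, which tends to zero. ∎

**Remark D.3.** The logarithmic dependence on $|\mathcal S_l|$ enters [1] through Lemma F.4. That lemma uses a bound on the largest coordinate of the difference between two histograms as a bound on their total variation distance, which requires summing over all coordinates.
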